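# Go Wide, Then Sample: Worst-Case Width Lower Bounds for Training Deep Thin Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A thin network of depth $n$ can be obtained by sampling the neurons of a wide network, by imitating the wide network layer by layer, or by training from scratch. We study the width that each method needs in the mean field model of Zhou et al. (2020). Weights, hidden dimension, wide training time and the Lipschitz constants of the wide network's tails are bounded independently of $n$, so sampling succeeds at width $O(n^2)$.

We show that imitation needs width $e^{\Theta(n)}$ in the worst case. For a $C^2$ piecewise cubic activation, we construct a teacher for which every stationary point of the last imitation problem predicts essentially no better than a constant, up to width $e^{n/30}$. If the student's weights obey a large constant bound, fine-tuning for time $e^n$ does not repair it. Thus the linear-in-depth guarantee of Zhou et al. holds for the initialization of their algorithm but can fail for its output.

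We also show that their doubly exponential bound for training from scratch has the right order. With the sigmoid, one data point and a specially chosen initial law, a very wide network fits the data in constant time, while widths from $n$ to $\exp(c2^n)$ fail to do so with high probability.

## 1. Introduction

Compact models are often built with the help of larger ones. Zhou et al. (2020) proposed a general recipe, WIN: train a wide network, make a thin one imitate its intermediate outputs, and then fine-tune. They support it with two upper bounds on the discrepancy between a thin network of width $m$ and a wide network $B$, both of depth $n$. For training from scratch, the bound is doubly exponential in $n$. For WIN it is $O(\ell_Bn/\sqrt m)$, where $\ell_B$ bounds the Lipschitz constants of the maps from the hidden layers of $B$ to its output.

Two questions remain. The first bound comes from Grönwall's inequality, so it might be far too pessimistic. The proof of the second examines a student whose neurons are sampled from the teacher. It does not examine what imitation then does to that student.

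In this paper, we answer both questions. For a fixed accuracy and bounded $\ell_B$, the picture is as follows.

| Method | Width that suffices | Widths at which it can fail |
|---|---|---|
| Sampling neurons | $O(n^2)$ | |
| Layerwise imitation | $e^{O(n)}$ | all $m\le e^{n/30}$ (Theorem 4) |
| Training from scratch | $\exp(e^{O(n)})$ | all $n\le m\le\exp(c2^n)$ (Theorem 3) |

The last column is our contribution. Its entries come from two worst-case examples, with a piecewise cubic activation and the sigmoid respectively. In each, the wide network has small loss and a sampled student of polynomial width does almost as well. The failure therefore lies in the training procedure.

The examples have a common source. A network can amplify a signal exponentially and then discard it, and $\ell_B$ does not see such a signal. Sampling is unaffected by it. Imitation tries to reproduce it, and can erase the useful features in the attempt. Gradient descent feels it as exponentially large curvature, which magnifies the noise of the initialization at a doubly exponential rate.

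Section 2 describes the procedures, Section 3 states the results, Section 4 discusses related work, and Section 5 concludes. The constructions and main proofs are in the Appendix.

## 2. Algorithm

A network of width $m$ is a composition $S=S_n\circ\cdots\circ S_1$ of layers

$$S_i(z)=\frac1m\sum_{j=1}^m a_{ij}\,\sigma(w_{ij}\cdot z),\qquad \theta_{ij}=(a_{ij},w_{ij}).$$

The weights lie in $\mathbb R^d$, except that the last outer weights $a_{nj}$ are scalars. There are no biases. Write $S^{(i)}=S_i\circ\cdots\circ S_1$ and $S_{[i:n]}=S_n\circ\cdots\circ S_i$. With $\|\cdot\|$ the $L^2$ norm over the data, set

$$\mathcal L(S)=\|S-y\|^2,\qquad D[S,B]=\|S-B\|,\qquad \ell_B=\max_{i\in[n]}\operatorname{Lip}(B_{[i+1:n]}).$$

Training means gradient flow in the mean field scaling: $\dot\theta_{ij}$ is $-m$ times the gradient of the objective in $\theta_{ij}$. This is gradient flow for the parameter norm $|\theta|_*^2=\sum_i\frac1m\sum_j|\theta_{ij}|^2$. For fixed widths and horizons, it is the small-step limit of stochastic gradient descent.

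**Stage 1: Wide learning.** Draw $M$ neurons in layer $i$ independently from a law $\rho_i$, and train on $\mathcal L$ for time $T$. This gives the teacher $B$. Doing the same at width $m$ is *training from scratch*.

**Stage 2: Narrow learning.** Draw $m$ neurons with replacement from each layer of $B$. This gives the *sampled student* $S_{\rm samp}$. Then, for $i=1,\dots,n-1$, train the first $i$ layers to reduce $\|S^{(i)}-B^{(i)}\|^2$.

**Stage 3: Fine-tuning.** Train all layers on $\mathcal L$.

As in the analysis of Zhou et al., their auxiliary linear maps are absorbed into the layers. Our lower bound uses only one weak property of Stage 2. Let

$$J(S)=\|S^{(n-1)}-B^{(n-1)}\|^2,\qquad J_0=\|B^{(n-1)}\|^2 .$$

Call $S$ an **$\varepsilon$-imitator** if its last layer consists of neurons of $B_n$ and $J(S)\le J_0+\varepsilon$. In words, it imitates layer $n-1$ almost as well as the zero map does.

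**Lemma 1.** *Let the last layer of $S$ consist of neurons of $B_n$, and let $a$ denote the outer weights of layer $n-1$.*

1. *If $S$ is stationary for $J$ with respect to $a$, or minimizes $J$ over a set containing a network with $a=0$, then $S$ is a $0$-imitator.*
2. *After gradient flow on $J$ for time $t$, over any set of parameters that includes $a$, the network is an $\varepsilon$-imitator with $\varepsilon=|a(0)|_*^2/(2t)$.*

*Proof.* The claim about minimizers is immediate. Since $S^{(n-1)}$ is linear in $a$,

$$\langle a,\nabla_aJ\rangle_*=2\langle S^{(n-1)}-B^{(n-1)},S^{(n-1)}\rangle=J-J_0+\|S^{(n-1)}\|^2\ge J-J_0 .$$

This covers stationary points. Along the flow it gives $\frac{d}{dt}|a|_*^2\le-2(J-J_0)$. Integrate, using that $J$ is nonincreasing. ∎

## 3. Theoretical Analysis

### 3.1 Assumptions and Theoretical Results

**Assumption 1.** The data, the labels and the supports of the laws $\rho_i$ are bounded independently of $n$. The activation is $C^2$, and $\sigma,\sigma',\sigma''$ are bounded.

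We first collect the upper bounds. Part 1 is what the argument of Zhou et al. proves. Part 3 is the gradient flow form of their bound for training from scratch.

**Proposition 2 (Upper bounds).** *Under Assumption 1, the following hold with $C$ independent of $n,m,M$. In parts 1 and 2, the teacher is fixed and its weights are bounded by a constant.*

1. $\mathbb E\,D[S_{\rm samp},B]\le C\ell_Bn/\sqrt m$.
2. *If $S$ keeps the last layer of $S_{\rm samp}$ and $J(S)\le J(S_{\rm samp})$, then $\mathbb E\,D[S,B]\le e^{Cn}/\sqrt m$.*
3. *If $S$ and $B$ are trained from scratch for a fixed time $T$, then $\mathbb E\,D[S,B]\le\exp(e^{Cn})(m^{-1/2}+M^{-1/2})$.*

**The double exponential is necessary.** Part 3 cannot be improved beyond the value of $C$, even when $\ell_B$ is bounded.

**Theorem 3 (Training from scratch).** *Let $\sigma(t)=1/(1+e^{-t})$ and $d=1$, and let the data be the single pair $(x,y)=(1,-1)$. For every $T\ge1$ there are $c,C>0$ such that, for every $n\ge C$, some absolutely continuous laws $\rho_i$ supported in $[-C,C]^2$ have the following properties.*

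1. *For all sufficiently large $M$, with probability at least $0.99$, the teacher has $\mathcal L(B)\le2e^{1-T}$, weights bounded by $C$, and $\ell_B\le C$.*
2. *For every $m$ with $n\le m\le\exp(c2^n)$, with probability at least $1-Ce^{-cn}$, the network of width $m$ trained from scratch has loss at least $0.9$ throughout $[0,T]$.*

For $T\ge5$, the two networks then have discrepancy above $0.7$. In this example, symmetry keeps a chain of amplifying layers at rest in the infinitely wide network. At finite width, sampling noise activates the chain in time $O(2^{-n}\log m)$. The extra gradient saturates the output neuron before its outer weight can change sign.

**Imitation can destroy a good initialization.** Part 2 of Proposition 2 is also sharp in order.

**Theorem 4 (Main Result).** *There are a monotone, piecewise cubic activation satisfying Assumption 1 and an absolute constant $C$ with the following property. Fix $T\ge0$ and a sufficiently large integer $k$, and let $d=k+2$. For every sufficiently large $n$, there are a finite dataset and absolutely continuous laws $\rho_i$, both bounded by $Ck$. The labels are balanced, take the values $\pm1$, and are a linear function of the input. For all sufficiently large $M$, the teacher satisfies the following with probability at least $0.99$.*

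1. *It has $\mathcal L(B)\le e^{-n}$, weights bounded by $Ck$, and $\ell_B\le k^C$.*
2. *Every $\varepsilon$-imitator $S$ of width $m\le e^{n/30}$, whatever the size of its weights, has*
$$\mathcal L(S)\ge1-C\big(\varepsilon+e^{-kn/20}\big).$$
3. *Suppose also that $\varepsilon\le e^{-kn/20}$ and that each layer of $S$ has root mean square weight at most $e^{k/400}$. Then the loss stays at least $0.99$ during fine-tuning, up to time $e^n$.*

The constant prediction $0$ has loss $1$. Take $m=n^3$, for example. Stage 2 starts from a student whose expected discrepancy tends to zero. By Lemma 1, a constant amount of time on the last imitation problem, started from bounded outer weights, leaves a loss above $0.9$. Part 3 covers every minimizer of $J$ under the stated weight bound. For large $k$, that bound exceeds the teacher's weights by an arbitrarily large factor.

The teacher in this example represents one class by $0$. It represents the other by $Q$ or $-Q$, with a sign that thin networks cannot predict. Its last layer ignores the sign, so a sampled student may guess it wrongly at no cost. The squared imitation loss instead favors the average of $Q$ and $-Q$, which merges the two classes.

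**Remark.** A change of target restores the linear bound. Freeze the earlier layers, and choose $S_i$ to minimize $\|(S_i-B_i)\circ S^{(i-1)}\|$ for $i=1,\dots,n$, over layers whose weights obey the teacher's bound. Each minimum is at most $C/\sqrt m$ by sampling, so (1) below gives $D[S,B]\le C\ell_Bn/\sqrt m$. Querying the expert at the learner's own states is the idea behind DAgger (Ross et al., 2011).

## 4. Related Work

Intermediate matching goes back to FitNets (Romero et al., 2015), and MobileBERT (Sun et al., 2020) applies it layer by layer. Han (2026) reports that feature-only matching can collapse, and relates this to the non-uniqueness of representations. Sarkar and Deka (2026) derive a minimum student width from the number of features a layer can hold. In Theorem 4, the student has ample capacity for the task and starts from a good solution. The averaging of distinct targets under squared loss is a classical observation (Bishop, 1994). We show that it can persist up to exponential width and survive fine-tuning. Multiplying several hard signs to reduce correlation is the idea of Yao's XOR lemma.

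Mean field limits were developed for two layers by Mei et al. (2018), and for deep networks by Araújo et al. (2019), from whom Zhou et al. take their doubly exponential estimate. Glasgow and Bruna (2026) give time-uniform bounds for shallow networks. Han-Kwan and Nguyen (2016) showed that instabilities separate particle systems from their limits in logarithmic time.

The closest lower bound is due to Wang and Yang (2027). They use a sampling imbalance to excite an instability in a two-layer network, and obtain width exponential in a power of the inverse accuracy. Their horizon is unbounded, and their finite network fits earlier than its limit. Theorem 3 also starts from a sampling imbalance. It concerns depth at fixed time and accuracy, and its finite network fails to fit. We know of no published lower bounds with the depth dependence of Theorems 3 and 4.

## 5. Conclusion

Under one set of assumptions, the worst-case width is polynomial in depth for sampling, exponential for imitation, and doubly exponential for training from scratch.

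The examples are deliberately special and do not conflict with the experiments of Zhou et al. Both use very small smoothings of hand-built initial laws. The teacher of Theorem 4 starts near a solution, and its activation has flat regions. We do not exclude that fine-tuning rescues a student whose imitation was stopped early. It remains open whether either lower bound holds under standard random initializations.

## A. Proof of Proposition 2

**Parts 1 and 2.** Replacing one layer at a time, as Zhou et al. do, gives

$$D[S,B]\le\ell_B\sum_{i=1}^n\|(S_i-B_i)\circ S^{(i-1)}\|.\tag{1}$$

In the sampled student, $S_i$ is independent of $S^{(i-1)}$ and averages $m$ bounded independent terms with mean $B_i$. Each summand therefore has expectation at most $C/\sqrt m$, which proves part 1.

Every layer is $C$-Lipschitz, so the same argument for the first $n-1$ layers gives $\mathbb E\sqrt{J(S_{\rm samp})}\le e^{Cn}/\sqrt m$. Part 2 follows from

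$$D[S,B]\le\operatorname{Lip}(S_n)\sqrt{J(S)}+\|(S_n-B_n)\circ B^{(n-1)}\|.$$

**Part 3.** For a network $F$, write $z_i=F^{(i)}(x)$, $g_n=2(z_n-y)$ and $g_{i-1}=DF_i(z_{i-1})^\top g_i$. A neuron in layer $i$ obeys

$$\dot a=-\mathbb E_{x,y}[g_i\,\sigma(w\cdot z_{i-1})],\qquad \dot w=-\mathbb E_{x,y}[(g_i\cdot a)\,\sigma'(w\cdot z_{i-1})\,z_{i-1}].$$

The infinite-width network $\bar B$ obeys the same equations, with averages over neurons replaced by expectations over $\theta(0)\sim\rho_i$. Part 3 follows by applying the next lemma at widths $m$ and $M$, with $\varrho=0$.

**Lemma 5.** *Let $\bar\theta_{ij}(t)$, $j\le m$, be infinite-width trajectories started from independent samples of $\rho_i$. Let a flow $S$ of width $m$ start within distance $\varrho\le1$ of them, neuron by neuron. Put $\Delta(t)=\max_{ij}|\theta_{ij}(t)-\bar\theta_{ij}(t)|$. Then at time $T$,*

$$\mathbb E\big(\Delta+D[S,\bar B]\big)\le\exp(e^{Cn})(\varrho+m^{-1/2}).$$

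*Proof.* In both flows, $\dot{\mathcal L}=-|\dot\theta|_*^2$, so $|\theta(t)-\theta(0)|_*^2\le T\mathcal L(0)\le C$. Hence every layer has bounded mean square weights, bounded output, and Lipschitz constant at most $C$. It follows that $|g_i|\le C^n$. The equations then bound every $a$, and in turn every $w$, by $e^{Cn}$. The right-hand sides are locally Lipschitz in the supremum norm of the weights, so both flows exist and are unique.

Let $\tilde B_i$ be the layer formed by the $m$ trajectories $\bar\theta_{ij}(t)$, and put

$$\xi(x,t)=\sum_i\big(|\tilde B_i-\bar B_i|+|D\tilde B_i-D\bar B_i|\big)(\bar z_{i-1}).$$

These trajectories are independent and $\bar z_{i-1}$ is deterministic, so $\mathbb E\xi^2\le e^{Cn}/m$.

The forward errors satisfy $|z_i-\bar z_i|\le C|z_{i-1}-\bar z_{i-1}|+e^{Cn}\Delta+\xi$. They are therefore at most $e^{Cn}(\Delta+\xi)$. Since $\sigma''$ is bounded, the errors in the layer Jacobians obey a bound of the same form. Hence $|g_{i-1}-\bar g_{i-1}|\le C|g_i-\bar g_i|+e^{Cn}(\Delta+\xi)$, and so do the backward errors. Thus

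$$\Delta(t)\le\varrho+e^{Cn}\int_0^t(\Delta+\mathbb E_x\xi)\,ds.$$

Grönwall's inequality and the forward bound finish the proof. ∎

**Corollary 6 (Smoothing).** *Fix $n$ and $\delta\in(0,1)$. Suppose that at time $T$ the weights of $\bar B$ and $\ell_{\bar B}$ are at most $R\ge1$. Convolve each $\rho_i$ with the uniform law on a ball of radius $\varrho$. For small enough $\varrho$ and all large $M$, the resulting teacher satisfies the following with probability at least $0.99$:*

- *each of its neurons is within $\delta$ of a neuron in the same layer of $\bar B$;*
- *$\|B^{(i)}-\bar B^{(i)}\|\le\delta$ for all $i$;*
- *$\ell_B\le CR^3$.*

*Proof.* By Lemma 5 and the uniform law of large numbers, the weights converge, and the layers converge in $C^1$ on each ball, in probability as $\varrho\to0$ and $M\to\infty$. This gives the first two claims. For the third, the first layer of any tail is $CR^2$-Lipschitz and maps $\mathbb R^d$ into a fixed ball. On that ball, the rest of the tail has derivative at most $R+1$. ∎

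## B. Proof of Theorem 3

We analyze unsmoothed laws first. Let $b$ be a large constant depending on $T$, and set $W=e^{0.13b^2}$ and $a_0=b/W$. Initialize the neurons $(a,w)$ as follows, with fair signs.

| Layer | Initial neuron |
|---|---|
| $1$ | $a$ uniform on $[-1,1]$, $w=0$ |
| $2,\dots,n-2$ | $\pm(2,40)$ |
| $n-1$ | $(0,\pm1)$ |
| $n$ | $(a_0,-W)$ |

Neurons that start equal remain equal. Write the last neuron as $(a,-v)$. Let $u$ and $z$ be the outputs of layers $n-2$ and $n-1$, and put $\zeta=vz$. The prediction is $F=a\sigma(-\zeta)$. With $r=2(1+F)$, and $\vartheta$ the weights of the first $n-1$ layers,

$$\dot a=-r\sigma(-\zeta),\qquad \dot v=raz\,\sigma'(\zeta),\qquad \dot\vartheta=rav\,\sigma'(\zeta)\,\nabla z.\tag{2}$$

Gradients are taken in the norm $|\cdot|_*$. Since $\dot r=-2r|\nabla F|_*^2$, the residual $r$ stays positive.

### B.1 The wide network fits

At infinite width, layer 1 outputs $0$ and each of layers $2,\dots,n-2$ computes $\tanh(20\,\cdot)$. Hence $u=0$. If the neurons of layer $n-1$ are $(\alpha,\pm1)$, that layer is the constant function $\alpha/2$. So no gradient reaches the earlier layers or the inner weights of layer $n-1$, and this form is preserved.

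Equation (2) gives $\dot z=rav\sigma'(\zeta)/4$, hence $v^2=W^2+4z^2$. Using $\sigma'(\zeta)=\sigma(\zeta)\sigma(-\zeta)$, we obtain

$$\dot\zeta=Kra\,\sigma'(\zeta),\qquad \frac{d}{dt}\frac{a^2}{2}=-\frac{\dot\zeta}{K\sigma(\zeta)},\qquad K=\frac{W^2}4+2z^2 .$$

For $0\le\zeta\le b^2$ and large $b$, we have $W^2/4\le K\le0.252W^2$.

While $a>0$, the variable $\zeta$ increases, and the middle identity gives $\zeta\le H:=0.126b^2$. Once $a<0$, it decreases. While it is still nonnegative, the same identity gives $a^2/2\le8H/W^2$, so $a\ge-2a_0$. Throughout these two phases, $r\ge1$ and $\dot a\le-e^{-H}/2$. They therefore last at most $6a_0e^H\le1$.

Afterwards $\zeta\le0$ and $-1<F<0$, so $\dot{\mathcal L}\le-4\sigma(-\zeta)^2\mathcal L\le-\mathcal L$. Hence $\mathcal L(T)\le e^{1-T}$.

Only $\alpha,a,v$ move, and by at most $\sqrt{T\mathcal L(0)}$. Every tail containing layer $n-1$ is constant. So the weights and $\ell_{\bar B}$ are bounded independently of $n$.

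### B.2 The thin network activates its amplifier

While $a>0$, change time by $d\tau=rav\sigma'(\zeta)\,dt$, and use a dot for $d/d\tau$ in this subsection. Then $\dot\vartheta=\nabla z$. We consider $\tau\le\tau_2:=0.49b^2/W$.

The outer weights of layer $n-1$ lie in $[0,\tau]$, so $z\le\tau$. Consequently

$$|\vartheta(\tau)-\vartheta(0)|_*^2\le\tau\int_0^\tau|\nabla z|_*^2=\tau z(\tau)\le\tau^2.\tag{3}$$

**The amplifier.** Fix an absolute constant $\delta_0\le10^{-3}$ with the following property. If the sign proportions and weights of one of the layers $2,\dots,n-2$ are within $\delta_0$ of their nominal values, then its map $f$ is increasing, $|f|\le1.1$, and

$$|f(s)|\le0.9\quad\Longrightarrow\quad|s|\le0.9\ \text{ and }\ f'(s)\ge2 .$$

Such a constant exists because $\tanh(20s)$ has these properties with room to spare, and $f,f'$ vary continuously in the uniform norm.

By Hoeffding's inequality, the proportions in layers $2,\dots,n-1$ are all within $\delta_0$ of $1/2$, except with probability $2ne^{-2\delta_0^2m}$. Work on this event. By (3), each neuron in these layers moves by at most $2\tau_2\le\delta_0$.

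Whenever $|u|\le0.9$, we thus have $\partial u/\partial z_1\ge2^{n-3}$. By (3), the mean activation in layer 1 is at least $0.49$. The outer weights of that layer alone then give

$$|\nabla u|_*^2\ge4^{n-5}\qquad\text{whenever }|u|\le0.9.\tag{4}$$

**The initial noise.** Let $p$ be the proportion of positive inner weights in layer $n-1$, and let $s_0=\max(10|p-\frac12|,1/m)$. Condition on all layers except the first. The event $|u(0)|<s_0$ confines $z_1$ to an interval of length at most $2^{4-n}s_0$. As a normalized sum of $m$ independent uniform variables, $z_1$ has density at most $C\sqrt m$. Since $\mathbb Es_0\le C/\sqrt m$, this event has probability at most $C2^{-n}$.

We may therefore assume $|u(0)|\ge s_0$. Exchanging the two neuron types if necessary, take $u(0)\ge s_0$.

**Growth.** Write the two types in layer $n-1$ as $(\alpha_+,w_+)$ and $(\alpha_-,-w_-)$. Then

$$\dot\alpha_\pm=\sigma(\pm w_\pm u),\qquad \dot w_\pm=\pm\alpha_\pm u\,\sigma'(w_\pm u),\qquad \dot u=g\,|\nabla u|_*^2,$$

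where

$$g=p\alpha_+w_+\sigma'(w_+u)-(1-p)\alpha_-w_-\sigma'(w_-u).$$

Put $\beta=p\alpha_+-(1-p)\alpha_-$ and $\varphi=\sigma-\frac12$. As long as $u\ge u(0)/2$, we have $0.99\le w_-\le1\le w_+\le1.01$. The function $s\sigma'(s)$ increases on $[0,1.5]$, so $g\ge\sigma'(u)\beta$. Also

$$\dot\beta=p-\tfrac12+p\varphi(w_+u)+(1-p)\varphi(w_-u)\ge-\frac{u(0)}{10}+\frac u5\ge0 .$$

Hence $\beta\ge0$ and $u$ is nondecreasing. The condition $u\ge u(0)/2$ therefore never fails, and $\dot\beta\ge u/10$.

While $u\le0.9$, (4) gives $\dot u\ge4^{n-5}\beta/6$. Comparison with the corresponding linear system yields $u\ge u(0)\cosh(2^{n-8}\tau)$. So $u\ge0.9$ from time $2^{8-n}\log(2m)$ onward. This time is at most $0.005b^2/W$ if $m\le\exp(c2^n)$, for small $c$ and large $n$.

Finally, the outer weights of layer $n-1$ give

$$\dot z=|\nabla z|_*^2\ge p\,\sigma(w_+u)^2+(1-p)\,\sigma(-w_-u)^2\ge\tfrac14-\delta_0+\varphi(0.99u)^2.$$

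Thus $\dot z\ge1/5$ at all times considered, and $\dot z\ge0.29$ once $u\ge0.9$. The corresponding rate for the wide network is $1/4$.

### B.3 The thin network saturates

Since $dv/d\tau=z/v$, we have $W\le v\le2W$, and hence $\zeta\ge W\tau/5$. By (2),

$$\frac{d}{d\tau}\frac{a^2}2=-\frac{1+e^{-\zeta}}{v},\qquad\text{so}\qquad \frac{a^2}2\ge\frac{b^2}{2W^2}-\frac\tau W-\frac5{W^2}>0\quad\text{for }\tau\le\tau_2 .$$

So $F>0$, and the loss exceeds $1$, until $\tau$ reaches $\tau_2$.

For $\tau\in[0.48b^2/W,\tau_2]$, we have $\zeta\ge0.29\cdot0.475\,b^2>0.137b^2$. Moreover, $rav\le8b$ and $\sigma'(\zeta)\le e^{-\zeta}$. Crossing this interval therefore takes original time at least

$$\frac{0.01b^2}{W}\cdot\frac{e^{0.137b^2}}{8b}=\frac b{800}\,e^{0.007b^2},$$

which exceeds $T$ for large $b$. For $m\ge n$, the excluded events have total probability at most $Ce^{-cn}$.

It remains to smooth the laws. Corollary 6 gives part 1. Part 2 involves finitely many widths, and each flow on $[0,T]$ depends uniformly continuously on its bounded initialization. So the loss remains at least $0.9$ for small enough $\varrho$. ∎

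## C. Proof of Theorem 4

### C.1 The teacher

Let $h$ be the odd $C^2$ function with $h(t)=t$ on $[0,\frac12]$ whose second derivative falls linearly from $0$ at $\frac12$ to $-2$ at $1$, returns linearly to $0$ at $\frac32$, and then vanishes. Then $0\le h'\le1$ and $h(t)=1$ for $t\ge\frac32$. Also

$$h(t-\tfrac32)=-1+\tfrac23t_+^3\qquad\text{for }t\le\tfrac12.\tag{5}$$

The activation is $\sigma(t)=h(t-2)$. In particular, $\sigma(t)=-1$ for $t\le\frac12$.

Let $N=\lceil e^{n/5}\rceil$, $\eta=1/(4N)$ and $G=\{2\eta,4\eta,\dots,2N\eta\}$. The input is $x=(r,t_1,\dots,t_k,1)$, where $r$ is uniform on $\{\pm\frac12\}$ and the $t_l$ are uniform on $G$, all independently. The label is $y=2r$. Functions $q_1,\dots,q_k:G\to\{\pm1\}$ will be chosen in Section C.2.

We describe each layer as a finite sum $\sum_\nu c_\nu\sigma(w_\nu\cdot z)$. With $A=\sum_\nu|c_\nu|$, this is the infinite-width layer whose law picks $(Ac_\nu/|c_\nu|,w_\nu)$ with probability $|c_\nu|/A$. In every layer, $A$ and $|w_\nu|$ will be at most $Ck$.

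A neuron with $w=0$ supplies constant outputs. Each of the first $n-2$ layers uses one to write $1$ in the last coordinate, which supplies biases to the next layer. Each of the first $n-3$ layers also applies $r\mapsto h(r)$, which fixes $\pm\frac12$. Unused coordinates are set to zero.

**Layer 1** computes, for each $l\le k$,

$$u_l=\frac1N\sum_{s\in G}q_l(s)\sum_{j=0}^4(-1)^j\binom4j\,h\big(t_l-s+(2-j)\eta-\tfrac32\big).$$

By (5), for $t_l\in G$ the inner sum is a cubic B-spline. It equals $\frac83\eta^3$ at $t_l=s$ and vanishes for $|t_l-s|\ge2\eta$. So $u_l=q_l(t_l)/(24N^4)$ on the data.

**Layers $2,\dots,n-4$** apply $u_l\mapsto h(3u_l)$. This triples $u_l$ until $|u_l|\ge\frac16$, and reaches $\pm1$ within two more steps. Since $\log_3(24N^4)<0.73n+C$, we end with $u_l=q_l(t_l)$ for large $n$.

**Layer $n-3$** computes

$$\chi=c_0+\sum_{j=1}^k(-1)^{j-1}h\Big(2\Big(\sum_lu_l-k+2j-1\Big)\Big),$$

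with $c_0$ chosen so that $\chi=1$ when all $u_l=1$. The transition intervals of the summands are disjoint. Hence $|\chi|\le1$ for all real $u$, and $\chi=\prod_lq_l(t_l)$ on the data.

**Layer $n-2$** computes

$$s=\tfrac12\big(1+h(6r+\tfrac32)\big)+\tfrac32\big(1+h(2\chi+8r-4)\big).$$

For $|\chi|\le1$, the second term vanishes if $r\le0$, and $s\in[1,4]$ if $r\ge0$. On the data, $s=0$ when $y=-1$. When $y=1$, we get $s=1$ for $\chi=-1$ and $s=4$ for $\chi=1$.

**Layer $n-1$** writes the following point in the first two coordinates:

$$\gamma(s)=\sum_{j=1}^4\frac{1+h\big(3(s-j+\frac12)\big)}2\,(Q_j-Q_{j-1}).$$

Here $Q_0=0$, $Q_1=(4,-4)$, $Q_2=(4,0)$, $Q_3=(0,4)$ and $Q_4=-Q_1$. The curve follows the polygonal path through these points, with $\gamma(j)=Q_j$.

**Layer $n$** is $V(z)=\sigma(z_1)+\sigma(z_2)-\sigma(0)$. We have $V(0)=-1$. Also $V=1$ along the whole path from $Q_1$ to $Q_4$. On the first and last segments this follows from saturation, and on the middle one from the oddness of $h$.

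Call this network $\bar B$. It fits the labels exactly, so training leaves it fixed. On the data,

$$\bar B^{(n-1)}(x)=\psi(x)\,Q_1,\qquad \psi(x)=-\mathbf 1\{y=1\}\prod_lq_l(t_l).\tag{6}$$

For all real $r$ and all $|\chi|\le1$, the last three layers output a Lipschitz function of $r$ alone. Indeed, $s$ does not depend on $\chi$ when $r\le0$, and the output is $1$ when $r\ge0$.

Consider a tail that starts at a layer $i\le n-4$. After its first layer, the last coordinate equals $1$. The rest of the tail depends only on $r$, through iterates of the $1$-Lipschitz map $h$ and the function just described. The other tails have at most four layers. Hence $\ell_{\bar B}\le k^C$.

Corollary 6 with $\delta=e^{-kn}$ now gives a finite trained teacher $B$ satisfying part 1. It also gives $\|B^{(n-1)}-\bar B^{(n-1)}\|\le\delta$, and the neurons of $B_n$ satisfy $|a|\le4$ and $|w|\le2$.

### C.2 Imitation merges the classes

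We use two standard results.

- If membership in a set is decided from $P$ real parameters by $U$ arithmetic operations and comparisons, the resulting class has VC dimension $O(PU)$ (Goldberg and Jerrum, 1995; Anthony and Bartlett, 1999, Theorem 8.4).
- A polynomial $X$ of degree $k$ in independent fair signs satisfies $(\mathbb E|X|^p)^{1/p}\le(p-1)^{k/2}(\mathbb EX^2)^{1/2}$ for $p\ge2$ (Bonami's inequality; O'Donnell, 2014, Theorem 9.21).

For a student $S$, write $Z=S^{(n-1)}$ and $g=Z\cdot Q_1/|Q_1|$. Let $\mathcal A$ consist of the sets

$$\{t\in G^k:\ g(\tfrac12,t,1)>\lambda\},$$

over all real $\lambda$ and all students of width at most $e^{n/30}$. This family contains $G^k$ and does not depend on the $q_l$. The activation is piecewise cubic, so its VC dimension is $O((nde^{n/30})^2)$. By Sauer's lemma, $\log|\mathcal A|\le p:=e^{n/10}$ for large $n$.

Choose all the values $q_l(t)$ as independent fair signs. For $E\in\mathcal A$, set

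$$X_E=N^{-k}\sum_{t\in E}\prod_lq_l(t_l).$$

The monomials are orthonormal, so $\mathbb EX_E^2\le N^{-k}$. Therefore

$$\mathbb E\max_{E\in\mathcal A}|X_E|\le|\mathcal A|^{1/p}(p/N)^{k/2}\le e\,\omega,\qquad\omega:=e^{-kn/20}.$$

Fix signs for which the maximum is at most $e\omega$.

Let $\hat g$ be $g$ clipped to $[-12,12]$. Writing $\hat g=-12+\int_{-12}^{12}\mathbf 1\{g>\lambda\}\,d\lambda$ gives $|\mathbb E_x[\psi\hat g]|\le18e\omega$. Also $|g-\hat g|\le g^2/48$ and $|Q_1|<6$. By (6),

$$2\langle Z,\bar B^{(n-1)}\rangle\le600\omega+\tfrac14\|Z\|^2 .$$

For an $\varepsilon$-imitator, it follows that

$$\|Z\|^2\le2\langle Z,B^{(n-1)}\rangle+\varepsilon\le600\omega+\tfrac12\|Z\|^2+4\delta^2+\varepsilon .$$

Hence $\|Z\|^2\le C(\varepsilon+\omega)$. The set $\Omega=\{x:|Z(x)|>1/12\}$ therefore has probability

$$\pi\le C(\varepsilon+\omega).\tag{7}$$

Outside $\Omega$, every neuron of $S_n$ is in the flat region of $\sigma$, so $S$ equals a constant $c$. The labels are balanced, so for $\pi\le\frac12$,

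$$\mathcal L(S)\ge(\tfrac12-\pi)\big((c-1)^2+(c+1)^2\big)\ge1-2\pi.\tag{8}$$

The final bound is trivial for $\pi>\frac12$. This proves part 2.

### C.3 Fine-tuning does not separate them

Let $R=e^{k/400}$, and let $\vartheta$ be the weights of the first $n-1$ layers. Within $|\cdot|_*$-distance $1$ of $\vartheta(0)$, each layer has root mean square weight at most $2R$. Its input and output then have norm at most $2R$. It is $2R^2$-Lipschitz in its input and $5R^2$-Lipschitz in its weights. Thus, on this ball and for each data point, $Z(x)$ is $\Lambda$-Lipschitz in $\vartheta$, where $\Lambda=(10R^2)^n$.

The loss starts at most $25$ and decreases. So the last outer weights have speed at most $10$, and stay bounded by $14e^n$ up to time $e^n$.

Run the flow until the first time that $|\vartheta-\vartheta(0)|_*=1/(12\Lambda)$, or some last inner weight has norm $3$, or $t=e^n$. Keep $\Omega$ fixed at its initial value.

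Until this time, every $x\notin\Omega$ has $|Z(x)|\le1/6$. All last-layer neurons are then flat at $Z(x)$. Such points contribute nothing to the gradients of $\vartheta$ or of the last inner weights.

By Cauchy–Schwarz, $\mathbb E[|S-y|\mathbf 1_\Omega]\le5\sqrt\pi$. Hence $\vartheta$ and each last inner weight have speed at most $30\cdot14e^n\Lambda\sqrt\pi$. Their displacements are at most $420e^{2n}\Lambda\sqrt\pi$.

By (7) and $\varepsilon\le\omega$,

$$e^{2n}\Lambda^2\sqrt\pi\le C\exp\Big(n\Big(2+\log100+\frac k{100}-\frac k{40}\Big)\Big).$$

For $k\ge500$, this tends to zero as $n\to\infty$. The displacements are then smaller than $1/(12\Lambda)$, so the run stops only at $t=e^n$. At every time up to $e^n$, the network is constant outside $\Omega$, and (8) gives $\mathcal L\ge1-2\pi\ge0.99$. This proves part 3. ∎
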